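# A short proof of strong duality and of the flow criterion for the continuous assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous assignment problem asks for a cheapest partition of a bounded subset of $\mathbb{R}^d$ into finitely many parts of prescribed positive volumes. For piecewise linear costs, Sourd proved that there is no duality gap and that a maximum flow recognises the optimal dual solutions. We derive both theorems from one identity. If the regions where several agents tie are shared so that the vector $r$ of volume errors has least norm, then the derivative of the dual function along $r$ is $|r|^2$. The proof needs only finite-dimensional compactness, dominated convergence and the intermediate value theorem. It gives a measurable optimal partition for all integrable costs. For piecewise linear costs on a polyhedral domain, each agent receives at most one convex piece of each cell on which all the costs are affine.

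## 1 Introduction

Preemptive schedules provide lower bounds for one-machine scheduling with earliness and tardiness penalties. When tasks may be interrupted at any instant, a schedule is a partition of the time horizon into sets of given lengths. Sourd [9] studied this problem in any dimension under the name *continuous assignment problem* (CAP). His method rests on two theorems. The first states that CAP and its dual have the same value [9, Theorem 1]. The second states that a dual vector is optimal exactly when an associated network can be saturated [9, Theorem 4].

The difficulty comes from ties. When each point has a single cheapest agent, the dual function is differentiable, and the vanishing of its gradient says that all volumes are correct. When agents tie on sets of positive volume, one must prove that these sets can be shared so as to meet all the volume constraints at once.

Here we share them by least squares. The remaining error is then itself an ascent direction for the dual function, so it vanishes at a dual maximum. This gives both theorems together, without discretisation, linear programming duality, the max-flow min-cut theorem or subdifferential calculus. The theorems are known, and the contribution is the proof.

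Section 2 states the problem and the result and reviews earlier work. Section 3 contains the proof and compares it with previous ones. Section 4 follows it through on a scheduling instance.

## 2 Problem description

### 2.1 The primal problem

Let $\mathcal T\subset\mathbb R^d$ be bounded and measurable, and let $\mathcal J=\{0,\dots,n\}$ be a set of *agents*. Agent $i$ has an integrable cost function $f_i:\mathcal T\to\mathbb R$ and a capacity $p_i>0$, with $\sum_i p_i=\operatorname{vol}(\mathcal T)$. An *assignment* is a family $\delta$ of measurable functions $\delta_i:\mathcal T\to\{0,1\}$ with $\sum_i\delta_i=1$. The problem CAP is

$$
\inf\ C(\delta)=\sum_{i\in\mathcal J}\int_{\mathcal T}\delta_i f_i
\qquad\text{s.t.}\qquad \int_{\mathcal T}\delta_i=p_i\quad\forall i\in\mathcal J. \tag{1}
$$

The instances of [9] are *piecewise linear*. This means that $\mathcal T$ is the union of the closures of $\|\sigma\|$ disjoint open convex polytopes, called *cells*, and that every $f_i$ is affine on every cell. The costs may jump between cells. For such instances one wants a *polyhedral* assignment: one that is constant on each of finitely many disjoint open convex polytopes, called *pieces*, which cover $\mathcal T$ outside finitely many hyperplanes. For $d=1$, this is a schedule with finitely many preemptions.

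Existence and optimality conditions for partitions with prescribed volumes go back at least to Corley and Roberts [2], and the subject is now part of semi-discrete optimal transport [7]. Aurenhammer, Hoffmann and Aronov [1] obtain the optimal partition for squared distances by maximising a concave function. Geiß, Klein, Penninger and Rote [5] give an elementary proof for more general distances by minimising the squared volume error over the weights of a Voronoi diagram. In both [1] and [5], ties have volume zero. This excludes, for example, two tasks whose costs have the same slope on an interval.

### 2.2 The dual problem

The dual problem DCAP has as variables a vector $u\in\mathbb R^{n+1}$ and an integrable function $v$:

$$
\sup\ u^Tp+\int_{\mathcal T}v
\qquad\text{s.t.}\qquad u_i+v(t)\le f_i(t)\quad\forall i\in\mathcal J,\ \forall t\in\mathcal T. \tag{2}
$$

For feasible $\delta$ and $(u,v)$, the constraints give

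$$
C(\delta)-\Big(u^Tp+\int_{\mathcal T}v\Big)=\sum_{i\in\mathcal J}\int_{\mathcal T}\delta_i\,(f_i-u_i-v)\ \ge\ 0. \tag{3}
$$

Hence both solutions are optimal whenever this difference is zero.

**Theorem 1.**

1. *For integrable costs, CAP and DCAP both have optimal solutions, and their values are equal.*
2. *For a piecewise linear instance, CAP has a polyhedral optimal solution with at most $(n+1)\|\sigma\|$ pieces. For these instances, part 1 therefore remains true when only polyhedral assignments are allowed.*

This contains Theorem 1, Lemma 3 and Corollary 7 of [9], the last of which gives $O(n^2\|\sigma\|)$ connected parts. Theorem 4 of [9] is Theorem 3 below.

## 3 Solving the dual and primal problems

### 3.1 Existence of a dual optimum

For fixed $u$, the largest function $v$ allowed in (2) is $v_u=\min_i(f_i-u_i)$. So DCAP amounts to maximising

$$
q(u)=u^Tp+\int_{\mathcal T}v_u
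$$

over $\mathbb R^{n+1}$. From the definition of $v_u$,

$$
|v_{u+w}(t)-v_u(t)|\le\max_i|w_i|\qquad\text{for all }u,\ w,\ t. \tag{4}
$$

In particular, $q$ is continuous.

**Lemma 2.** *The function $q$ attains its maximum.*

*Proof.* Since $\sum_ip_i=\operatorname{vol}(\mathcal T)$, adding the same constant to all the $u_i$ does not change $q$. We may thus restrict $q$ to the closed set where $\max_iu_i=0$. On this set $v_u\le\max_if_i$, so

$$
q(u)\le\int_{\mathcal T}\max_if_i-\sum_ip_i|u_i|.
$$

The right side tends to $-\infty$ as $|u|\to\infty$, and $q$ is continuous. □

### 3.2 Construction of a primal optimum

Fix $u$. For each non-empty $J\subseteq\mathcal J$, the *region* $\mathcal T_u(J)$ is the set of points $t$ at which the agents minimising $f_i(t)-u_i$ are exactly those of $J$. The regions form a finite measurable partition of $\mathcal T$.

Sourd's network $\mathcal N(u)$ has three kinds of arcs:

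- from the source to each agent $i$, with capacity $p_i$;
- from agent $i$ to each region $\mathcal T_u(J)$ such that $i\in J$, with unlimited capacity;
- from each region to the sink, with capacity equal to the volume of the region.

Regions of volume zero play no part in it.

A *sharing* is a family of numbers $x_{iJ}\ge0$, indexed by the pairs $i\in J$, such that $\sum_{i\in J}x_{iJ}=\operatorname{vol}(\mathcal T_u(J))$ for every $J$. Its *residual* $r\in\mathbb R^{n+1}$ is given by

$$
r_i=p_i-\sum_{J\ni i}x_{iJ}.
$$

The capacities at the source add up to $\operatorname{vol}(\mathcal T)$, and so do those at the sink. A flow of value $\operatorname{vol}(\mathcal T)$ is therefore the same thing as a sharing with $r=0$.

Every sharing can be realised by *slicing*. For a bounded measurable set $A$, the function $s\mapsto\operatorname{vol}(A\cap\{t_1\le s\})$ rises continuously from $0$ to $\operatorname{vol}(A)$, where $t_1$ is the first coordinate. Parallel hyperplanes can thus cut $\mathcal T_u(J)$ into consecutive slices of volumes $x_{iJ}$, $i\in J$, and we give each slice to its agent.

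**Theorem 3.** *For integrable costs, $u$ maximises $q$ if and only if the maximum flow in $\mathcal N(u)$ has value $\operatorname{vol}(\mathcal T)$. Slicing any flow of this value gives a feasible assignment of cost $q(u)$.*

*Proof.* Suppose that some sharing has $r=0$, and slice it. The resulting assignment $\delta$ is feasible, and $f_i-u_i=v_u$ wherever $\delta_i=1$. By (3), $C(\delta)=q(u)$, and both $\delta$ and $u$ are optimal.

For the converse we use the following lemma, which holds for every $u$. The sharings form a non-empty compact set, so one of them minimises $|r|^2=\sum_ir_i^2$.

**Lemma 4.** *If $x$ is a sharing whose residual $r$ has least norm, then*

$$
\lim_{\epsilon\downarrow0}\frac{q(u+\epsilon r)-q(u)}{\epsilon}=|r|^2.
$$

*Proof.* Suppose that $x_{iJ}>0$, and let $j\in J\setminus\{i\}$. Moving a small amount $\eta>0$ from $x_{iJ}$ to $x_{jJ}$ changes $|r|^2$ by $2\eta(r_i-r_j)+2\eta^2$. This cannot be negative, so $r_i\ge r_j$. Thus

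$$
x_{iJ}>0\quad\Longrightarrow\quad r_i=\max_{j\in J}r_j. \tag{5}
$$

Now fix $t\in\mathcal T_u(J)$. The agents outside $J$ are strictly more expensive at $t$, so for all sufficiently small $\epsilon>0$,

$$
\frac{v_{u+\epsilon r}(t)-v_u(t)}{\epsilon}=-\max_{j\in J}r_j.
$$

By (4), these quotients are bounded by $\max_i|r_i|$ for all $t$ and all $\epsilon>0$. Dominated convergence, followed by (5), gives

$$
\begin{aligned}
\lim_{\epsilon\downarrow0}\frac{q(u+\epsilon r)-q(u)}{\epsilon}
&=r^Tp-\sum_J\operatorname{vol}(\mathcal T_u(J))\max_{j\in J}r_j\\
&=r^Tp-\sum_J\sum_{i\in J}x_{iJ}\,r_i\\
&=r^Tp-r^T(p-r)=|r|^2. \qquad\square
\end{aligned}
$$

If $u$ maximises $q$, this limit is at most zero. Hence $r=0$, which completes the proof of Theorem 3. □

*Proof of Theorem 1.* Take a maximiser $u$ from Lemma 2 and the sliced assignment $\delta$ from Theorem 3. Then $C(\delta)=q(u)$, and (3) proves part 1.

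For part 2, write $g_j=f_j-u_j$, and fix a cell $c$ and an agent $i$. Let $J$ be the set of agents $j$ such that $g_j=g_i$ throughout $c$. Then

$$
c\cap\mathcal T_u(J)=\{t\in c:\ g_i(t)<g_j(t)\ \text{ for all }j\notin J\}.
$$

Intersect this set with the open slab given to $i$ when $\mathcal T_u(J)$ was sliced. The result is an open convex polytope, possibly empty, that is assigned to $i$. Any other point of $c$ assigned to $i$ lies on a cutting hyperplane or satisfies $g_i(t)=g_j(t)$ for some $j\notin J$. Each such equation confines $t$ to a hyperplane, since $g_i-g_j$ is affine and not identically zero on $c$. So one piece for each pair $(c,i)$ suffices. □

The leftover points have volume zero. Attaching each of them to a piece whose closure contains it gives a partition of all of $\mathcal T$ into at most $(n+1)\|\sigma\|$ connected parts, as counted in [9].

**Remark 1.** If $\mathcal T$ is polyhedral but the costs are only integrable, restricting CAP to polyhedral assignments still does not change its infimum. Given $\epsilon>0$, the density of step functions in $L^1$ provides a subdivision of $\mathcal T$ into finitely many convex polytopes, and functions $h_i$ constant on each of them, with $\sum_i\int|f_i-h_i|\le\epsilon$. Slice each polytope so that every agent receives the same volume of it as under an optimal $\delta$. The new assignment $\delta'$ is feasible and polyhedral, and

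$$
C(\delta')-C(\delta)=\sum_i\int_{\mathcal T}(\delta'_i-\delta_i)(f_i-h_i)\le\epsilon.
$$

### 3.3 Relation to earlier proofs

The function $q$, the network, the conversion of a flow into an assignment and the plan of finding an ascent direction all come from [9]. Lemma 4 replaces the main step in each of the following arguments, all of which allow ties.

- Sourd [9] proves strong duality by discretising, applying linear programming duality and refining the mesh. He proves the flow criterion separately, using the max-flow min-cut theorem, a volume estimate near the break hyperplanes, and two expansions of $q$, one for each side of the cut.
- The proof of Kantorovich duality for continuous costs in [7, Theorem 5] applies the Karush–Kuhn–Tucker theorem to finitely supported measures and passes to a weak limit. It produces a transport plan, from which a partition must still be extracted.
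- Korman, McCann and Seis [6] prove duality for capacity-constrained transport by a quadratic penalty, whose rescaled residuals serve as dual variables. They need weak-* compactness and a limit in the penalty parameter.
- The shortest earlier route we know is through subdifferentials. Zhu and Ryzhov [11, Section 2.3] write it out for costs with values in $\{0,1\}$, and it extends to the present costs. They obtain a sharing with zero residual from the formula for the subdifferential of a maximum and the Rockafellar–Wets theorem [8] on interchanging subdifferentiation and expectation. The existence of the sharing is then supplied by those two cited results. Lemma 4 proves it directly, by computing one derivative in one direction, and does not even invoke the concavity of $q$.

The ideas behind Lemma 4 are classical in other settings. A sharing of least residual is an analogue of Fujishige's lexicographically optimal base [4] and of the balanced flows of Devanur, Papadimitriou, Saberi and Vazirani [3], and (5) is the usual exchange property of these objects. The use of a subgradient of least norm as a direction of improvement is standard in nonsmooth optimisation [10], and is akin to the nearest-point proof of the separation theorem. The observation made here is that, for CAP, the exchange property (5) is all that the duality theory needs from these subjects.

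## 4 Illustration in preemptive scheduling

The following instance is used in [9, Section 3.2] to show that a subgradient need not be an ascent direction. There are four tasks of length $2$ on $\mathcal T=[0,8]$, with $f_0=f_1=t$ and $f_2=f_3=6-t$.

At $u=0$, tasks $0$ and $1$ tie on $[0,3)$, and tasks $2$ and $3$ tie on $(3,8]$. The least-squares sharing halves each interval, so

$$
r=\left(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12\right),\qquad |r|^2=1.
$$

Up to adding a constant to all coordinates, this is the direction that [9] obtains from a minimum cut. Direct integration gives $q(\epsilon r)=7+\epsilon-\epsilon^2/4$ for $0\le\epsilon\le10$, in agreement with Lemma 4.

At $\epsilon=2$, both intervals have length $4$ and the residual vanishes. Slicing then runs the tasks in the order $0,1,2,3$, at cost $8=q(2r)$.

## 5 Conclusion

Sharing the tied regions by least squares turns the volume error into an ascent direction for the dual function. For integrable costs on a bounded domain, this fact and the existence of a dual maximum give strong duality, an optimal partition and the flow criterion. For piecewise linear instances, the same construction has at most $(n+1)\|\sigma\|$ convex pieces. We have not revisited the complexity analysis or the experiments of [9], and whether the least-squares direction speeds up the computation of the scheduling bound remains to be tested.

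## References

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[2] H.W. Corley and S.D. Roberts. A partitioning problem with applications in regional design. *Operations Research*, 20:1010–1019, 1972.

[3] N.R. Devanur, C.H. Papadimitriou, A. Saberi, and V.V. Vazirani. Market equilibrium via a primal–dual algorithm for a convex program. *Journal of the ACM*, 55(5), 2008.

[4] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[5] D. Geiß, R. Klein, R. Penninger, and G. Rote. Optimally solving a transportation problem using Voronoi diagrams. arXiv:1206.3057, 2012.

[6] J. Korman, R.J. McCann, and C. Seis. An elementary approach to linear programming duality with application to capacity constrained transport. *Journal of Convex Analysis*, 22:797–808, 2015.

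[7] Q. Mérigot and B. Thibert. Optimal transport: discretization and algorithms. arXiv:2003.00855, 2020.

[8] R.T. Rockafellar and R.J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7:173–182, 1982.

[9] F. Sourd. The continuous assignment problem and its application to preemptive and non-preemptive scheduling with irregular cost functions. *INFORMS Journal on Computing*, 16:198–208, 2004. Results are numbered here as in the preprint.

[10] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.

[11] Y. Zhu and I.O. Ryzhov. Quantile optimization in semidiscrete optimal transport. arXiv:2602.10515, 2026.
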